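# No-gap second-order conditions for the sparse optimal control of Cahn–Hilliard systems with double obstacle potential and regular free boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the three-dimensional Cahn–Hilliard system with double obstacle potential, both with and without viscosity. The cost consists of a distributed tracking term, a Tikhonov term and an $L^1$-term. The state of the reference control is assumed to be regular: it is a classical solution whose free boundary moves without singularities, and strict complementarity holds. No assumption is made on the adjoint state or on the states of neighboring controls. We prove that the reduced tracking functional then has a second-order Taylor expansion in $L^2$, although the state system is a variational inequality. Its quadratic part contains an explicit integral over the free boundary, which can have either sign. At a stationary control, nonnegativity of this quadratic form on the critical cone is necessary for local optimality, and positivity is equivalent to quadratic growth. Under the latter condition we also obtain a convergence rate for locally optimal controls in the deep quench limit.

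## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain with outer normal $\mathbf n$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We consider the following problem.

**(CP)** Minimize
$$
\mathcal J(u):=J(u)+\kappa G(u),\qquad J(u):=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_3}2\iint_Q|u|^2,\qquad G(u):=\iint_Q|u|, \tag{1.1}
$$
over $\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):\underline u\le u\le\overline u\}$, where $\varphi$ is determined by
$$
\begin{aligned}
&\partial_t\varphi-\Delta\mu=0 &&\text{in }Q,\\
&\tau\partial_t\varphi-\Delta\varphi+\lambda-\theta\varphi=\mu+w,\qquad \lambda\in\partial I(\varphi) &&\text{in }Q,\\
&\gamma\partial_tw+w=u+u_{\rm e} &&\text{in }Q,\\
&\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0 &&\text{on }\Sigma,\\
&\varphi(0)=\varphi_0,\qquad w(0)=w_0 &&\text{in }\Omega .
\end{aligned}\tag{1.2}
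$$

Here $\varphi$ is the order parameter, $\mu$ is the chemical potential, and $\tau\ge0$ is the viscosity. The field $w$ is generated by the control $u$ and by a fixed source $u_{\rm e}$, which may be zero. By $I$ we denote the indicator function of $[-1,1]$. Thus $|\varphi|\le1$, and $\lambda$ vanishes where $|\varphi|<1$ and has the sign of $\varphi$ elsewhere. The double obstacle potential $I(r)-\theta r^2/2$ is the deep quench limit, as $\alpha\searrow0$, of the logarithmic potentials
$$
f_\alpha(r)=\alpha\Phi(r)-\tfrac\theta2r^2,\qquad \Phi(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r). \tag{1.3}
$$

Our starting point is the work [12] of Colli, Sprekels and Tröltzsch. For $\alpha>0$ and $\tau>0$ they proved that the states stay away from $\pm1$, that the reduced cost is of class $C^2$, and that positivity of its Hessian on the critical cone implies quadratic growth. Without terminal observation, this Hessian is
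$$
b_1\iint_Q|\xi^h|^2+b_3\iint_Q|h|^2-\iint_Qf_\alpha'''(\varphi^*)\,q^*\,|\xi^h|^2, \tag{1.4}
$$
where $\xi^h$ is the linearized state and $q^*$ is an adjoint variable. They left open the case of a singular potential without viscosity. Colli and Sprekels [11] subsequently treated $\tau=0$, but only for smooth potentials.

For the double obstacle potential the pure phases are attained, and the last integral in (1.4) has no meaning. The control theory for this case has been a first-order theory; see [14, 10] and, for obstacle problems in general, [19, 6]. Second-order sufficient conditions are known for the elliptic obstacle problem from Kunisch and D. Wachsmuth [16] and from Christof and G. Wachsmuth [8]; see also [1] for global minima. They require sign or domination conditions on the multipliers near the contact set. The counterexamples in [8] illustrate how difficult it is to find matching necessary conditions.

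Two other lines of work are related to ours. Schaeffer [21] and Serfaty and Serra [22] studied the dependence of a regular elliptic free boundary on *smooth* perturbations, the latter up to second order. Additional curvature terms in no-gap conditions are known from bang-bang problems [7] and from nonsmooth quasilinear equations [9].

The aim of this paper is to find the counterpart of (1.4) for the double obstacle potential and to show that it decides local optimality, for every $\tau\ge0$. Suppose that the state of $u^*$ is regular in the sense of Definition 2.2. Let $F(t)$ be its free boundary, $\nu$ the normal pointing out of the pure phases, and $\sigma\ne0$ the trace of $\lambda^*$ taken from the pure phases. With an adjoint variable $r^*$, we prove that
$$
J(u^*+h)=J(u^*)+\iint_Q(r^*+b_3u^*)h+\tfrac12\mathcal Q(h)+o\big(\|h\|_{L^2(Q)}^2\big), \tag{1.5}
$$
$$
\mathcal Q(h):=b_1\iint_Q|\xi^h|^2+b_3\iint_Q|h|^2-\int_0^T\!\!\int_{F(t)}\frac{\partial_\nu q^*}{\sigma}\,|\partial_\nu\xi^h|^2 . \tag{1.6}
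$$
From this we derive necessary and sufficient conditions that use the same form $\mathcal Q$ and the same small critical cone as in [12]. To our knowledge, these are the first second-order conditions for a Cahn–Hilliard variational inequality. We also know of no earlier explicit no-gap conditions for the distributed control of an obstacle problem that allow the free boundary term to have the unfavorable sign.

The difficulty is that $h$ is small only in $L^2(Q)$. Such a perturbation need not preserve strict complementarity or any regularity of the free boundary, so the perturbed free boundary cannot be parametrized. Instead, we use the identities
$$
\lambda\,\nabla\varphi=0,\qquad\lambda\,\partial_t\varphi=0, \tag{1.7}
$$
which are familiar from domain variations and hold for every state. Near $F(t)$ we approximate $q^*$ by $-a\cdot\nabla\varphi^*$ with a suitable vector field $a$. Then (1.7) turns the nonsmooth part of the Taylor remainder into a quadratic form of Rellich type [20] in the difference of the two states, and we can pass to the limit in this form. The final optimization argument is the standard one of [4, 5].

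The regularity of the reference state is a hypothesis; we do not claim that every optimal state has it. It excludes topological changes of the reference state and degenerate contact. We also do not treat terminal observation. For the nonviscous logarithmic system we obtain an approximation result, but no statement on separation.

The paper is organized as follows. Section 2 contains the assumptions and the key estimates for the state system. Section 3 proves the differentiability of the control-to-state operator. Section 4 treats the adjoint system, the expansion (1.5), the optimality conditions, the deep quench limit, and two examples.

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$, and $\|\cdot\|$ is the norm of $H$. For $z\in V^*$ with zero mean, $\mathcal Nz$ is the solution with zero mean of $-\Delta\mathcal Nz=z$, $\partial_{\mathbf n}\mathcal Nz=0$. We put
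$$
\|z\|_*:=\|\nabla\mathcal Nz\|,\qquad \|z\|_{*,\tau}^2:=\|z\|_*^2+\tau\|z\|^2 .
$$
If $z\in V$ has zero mean, then $\|z\|^2\le\|z\|_*\|\nabla z\|$ and $\|z\|_V\le C\|\nabla z\|$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega,T,\tau,\theta,\gamma$ and on the functions $\varphi^*,d,\sigma$ of Definition 2.2.

## 2 General assumptions and the state system

The following assumptions are in force throughout.

**(A1)** $\tau\ge0$, $\theta\ge0$, $u_{\rm e}\in L^2(Q)$, and $\gamma\in L^\infty(\Omega)$ satisfies $\gamma\ge\gamma_0>0$.

**(A2)** $w_0\in H$ and $\varphi_0\in W$, with $|\varphi_0|\le1$ and with mean value in $(-1,1)$. There is some $\lambda_0\in H$ with $\lambda_0\in\partial I(\varphi_0)$ and $-\Delta\varphi_0+\lambda_0-w_0\in V$.

**(A3)** $b_1\ge0$, $b_3>0$, $\kappa\ge0$, and $\underline u\le\overline u$ belong to $L^\infty(Q)$. Moreover, $\varphi_Q\in\mathcal Y:=L^2(0,T;V)\cap L^4(Q)$.

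We recall a classical result.

**Proposition 2.1.** *For every $u\in L^2(Q)$, the system (1.2) has a unique solution with*
$$
\varphi\in H^1(0,T;V)\cap L^\infty(0,T;W),\quad \mu\in L^2(0,T;V),\quad\lambda\in L^2(Q),\quad w\in H^1(0,T;H).
$$

Indeed, $\varphi$ solves a parabolic variational inequality on the set of all $z\in V$ with $|z|\le1$ and the mean value of $\varphi_0$, with $\|\cdot\|_{*,\tau}$ as the pivot norm. Its right-hand side $w$ has a square integrable time derivative, and (A2) is the usual compatibility condition; see [3]. For the recovery of $\mu$ and $\lambda$, see [2, 15].

In particular, $\varphi\in C^0(\overline Q)$. The identities (1.7) hold because the derivatives of $\varphi$ vanish a.e. on its level sets. We write $\mathcal S(u):=\varphi$.

Below, $C^{2,1}$ means that a function, its time derivative, and its spatial derivatives up to order two are continuous.

**Definition 2.2.** The state $(\varphi^*,\mu^*,\lambda^*,w^*)$ of a control $u^*$ is called *regular* if the following conditions hold.

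**(R1)** There is some $d\in C^{2,1}(\overline Q)$ with $\partial_{\mathbf n}d=0$ on $\Sigma$ such that $D:=\{|\varphi^*|<1\}=\{d>0\}$, and $\nabla d\neq0$ on $F:=\{d=0\}$.

**(R2)** The restriction of $\varphi^*$ to $\overline D$ is of class $C^{2,1}$, and $|\partial_t\varphi^*|\le Cd$ in $D$.

**(R3)** The function $\sigma:=\mu^*+w^*+\theta\varphi^*$ is Lipschitz continuous on $\overline Q$ and has no zero in $P:=\{d\le0\}$.

Thus $P$ is the set of pure phases, and (R3) expresses strict complementarity. The free boundary may meet the wall $\partial\Omega$, at a right angle. We denote time slices by $D(t),P(t),F(t)$ and put $\nu:=\nabla d/|\nabla d|$ on $F$. Derivatives of $\varphi^*$, $\xi^h$ and $q^*$ on $F$ are taken from $D$. *From now on, $u^*\in L^2(Q)$ is a fixed control with a regular state.*

We collect some consequences. The state equation gives
$$
\lambda^*=\sigma\,1_P,\qquad \sigma\varphi^*\ge\sigma_0>0\quad\text{on }P. \tag{2.1}
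$$
Since $\varphi^*(t)\in H^2(\Omega)$, its gradient vanishes on $F(t)$. Hence $\nabla^2\varphi^*$ is a multiple of $\nu\otimes\nu$ there, and the equation $\tau\partial_t\varphi^*-\Delta\varphi^*=\sigma$ in $D$ yields
$$
\nabla\varphi^*=0,\qquad\nabla^2\varphi^*=-\sigma\,\nu\otimes\nu\qquad\text{on }F. \tag{2.2}
$$

For small $\delta_0>0$, the flow of $-\nabla d/|\nabla d|^2$ joins each point of $\{0\le d\le\delta_0\}$ to $F(t)$ by a curve in $\overline\Omega$ of length at most $Cd$. If $z\in C^1(\overline{D(t)})$ vanishes on $F(t)$, then integration along these curves shows that
$$
|z|\le C\,d\sup_{\{0\le d(\cdot,t)\le\delta\}}|\nabla z|\qquad\text{on }\{0\le d(\cdot,t)\le\delta\},\quad\text{for }\delta\le\delta_0. \tag{2.3}
$$
By (2.2), the function $-\operatorname{sgn}(\varphi^*)\nabla d\cdot\nabla\varphi^*$ vanishes on $F$ and has gradient $|\sigma|\nabla d$ there. After decreasing $\delta_0$, we obtain in the same way
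$$
-\operatorname{sgn}(\varphi^*)\,\nabla d\cdot\nabla\varphi^*\ge c\,d\qquad\text{on }\{0\le d\le\delta_0\}. \tag{2.4}
$$
Finally, $D(t)$ is never empty, by conservation of mass. Compactness gives
$$
|D(t)|\ge\int_\Omega\psi(t)\ge c,\qquad\text{where }\psi:=1-|\varphi^*|^2 . \tag{2.5}
$$

We use the standard linear $L^m$ theory [13, Ch. 9], [17, Ch. IV] in the following form. In both statements, $z$ vanishes on the free boundary and satisfies the homogeneous Neumann condition on the wall.

**(E)** Let $U$ be $D(t)$ or the interior of $P(t)$, and let $2\le m\le6$. If $z\in H^1(U)$ is a weak solution of $-\Delta z=k\in L^m(U)$, then $\|z\|_{W^{2,m}(U)}\le C(\|k\|_{L^m(U)}+\|z\|_{H^1(U)})$, uniformly in $t$.

**(P)** Let $\tau>0$. If $z\in H^1(D)$ is a weak solution of $-\tau\partial_tz-\Delta z=k\in L^4(D)$ with $z(T)=0$, then $\|\nabla^2z\|_{L^4(D)}\le C\|k\|_{L^4(D)}$.

To reduce these to the textbook situation, reflect evenly across $\partial\Omega$ in normal coordinates. The reflected operator has Lipschitz leading coefficients, and the reflected $d$ is still of class $C^{2,1}$ because $\partial_{\mathbf n}d=0$. Using $d$ as a local coordinate then flattens $F$. The resulting leading coefficients are continuous and the others are bounded.

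We call $a\in C^1(\overline\Omega)^3$ *tangential* if $a\cdot\mathbf n=0$ on $\partial\Omega$; an example is $\nabla d(\cdot,t)$. For such $a$, and for $g\in H$ and $y\in V$, put
$$
R_a(g,y):=\int_\Omega\Big(g\,a\cdot\nabla y-(\nabla a\,\nabla y)\cdot\nabla y+\tfrac12\operatorname{div}a\,|\nabla y|^2\Big).
$$
Integration by parts gives two Rellich identities. First,
$$
R_a(g,y)=\int_\Omega(g+\Delta y)\,a\cdot\nabla y\qquad\text{if }y\in W. \tag{2.6}
$$
Second, let $\xi\in V\cap H^2(D(t))$ vanish on $P(t)$ and satisfy $-\Delta\xi=\zeta$ in $D(t)$, with $\partial_{\mathbf n}\xi=0$ on the wall. Since the outer normal of $D(t)$ is $-\nu$ on $F(t)$, we have
$$
R_a(\zeta,\xi)=\frac12\int_{F(t)}(a\cdot\nu)\,|\partial_\nu\xi|^2 . \tag{2.7}
$$

Now let $u\in L^2(Q)$ be *arbitrary*, with state $(\varphi,\mu,\lambda,w)$, and set
$$
y:=\varphi-\varphi^*,\qquad v:=w-w^*,\qquad g:=\mu-\mu^*+v+\theta y-\tau\partial_ty .
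$$
Then $y(t)$ has zero mean, $\|\nabla(\mu-\mu^*)\|=\|\partial_ty\|_*$, and
$$
-\Delta y+\lambda-\lambda^*=g. \tag{2.8}
$$
We introduce three functions of time:
$$
E:=\int_\Omega(\lambda-\lambda^*)y,\qquad B:=\int_{D(t)}|\lambda|\,d+\int_{F(t)}|y|,\qquad M:=(\|g\|+\|y\|_V)\,\|y\|_V .
$$
Observe that $\lambda y=|\lambda|-\lambda\varphi^*\ge|\lambda|(1-|\varphi^*|)$, and that $-\sigma y=|\sigma||y|$ on $P$. Therefore
$$
E=\int_\Omega\lambda y+\int_{P(t)}|\sigma||y|\ \ge\ \int_{D(t)}|\lambda|(1-|\varphi^*|)+\sigma_0\int_{P(t)}|y| . \tag{2.9}
$$

The next lemma is the main tool of the paper. It shows that $B$, which measures the mismatch of the two contact sets, is of second order.

**Lemma 2.3.** *For a.e. $t$ and every tangential field $a$,*
$$
R_a(g,y)=-\int_{D(t)}\lambda\,a\cdot\nabla\varphi^*-\int_{F(t)}\sigma\,(a\cdot\nu)\,y+\int_{P(t)}\operatorname{div}(\sigma a)\,y . \tag{2.10}
$$
*Moreover, for a.e. $t$,*
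$$
\|g\|\le C\big(\|\partial_ty\|_{*,\tau}+\|y\|_V+\|v\|\big), \tag{2.11}
$$
$$
E+B+\|y\|_{L^{6/5}(P(t))}\le CM . \tag{2.12}
$$

*Proof.* By (2.6), (2.8), (1.7) and (2.1),
$$
R_a(g,y)=\int_\Omega(\lambda-\lambda^*)\,a\cdot\nabla y=-\int_{D(t)}\lambda\,a\cdot\nabla\varphi^*-\int_{P(t)}\sigma\,a\cdot\nabla y .
$$
Integrating by parts in $P(t)$, whose outer normal is $\nu$ on $F(t)$, we obtain (2.10).

**First estimate.** Let $\overline g$ be the mean value of $g$. By Poincaré's inequality, $\|g-\overline g\|$ is bounded by the right-hand side of (2.11). Testing (2.8) by $y$ gives
$$
\|\nabla y\|^2+E=\int_\Omega gy=\int_\Omega(g-\overline g)y . \tag{2.13}
$$
Hence $E\le M$. Since $|y|\le2$, we also have $E\le C\|g-\overline g\|$. Next we test (2.8) by $\psi$. As $\lambda^*\psi=0$, we get
$$
\overline g\int_\Omega\psi=\int_\Omega\nabla y\cdot\nabla\psi+\int_\Omega\lambda\psi-\int_\Omega(g-\overline g)\psi .
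$$
By (2.9), $\int_\Omega|\lambda|\psi\le2E$. In view of (2.5), this proves (2.11).

**Second estimate.** We claim that
$$
-\lambda\,\nabla d\cdot\nabla\varphi^*\ge c\,|\lambda|\,d-C\lambda y\qquad\text{a.e. in }D .
$$
Where $d\le\delta_0$ and $\lambda\varphi^*>0$, this follows from (2.4). At all other points $\lambda y\ge c|\lambda|$, and the claim holds for large $C$. Now take $a=\nabla d$ in (2.10). On $F(t)$ we have $-\sigma(a\cdot\nu)y\ge c|y|$. Using (2.9), we find
$$
cB\le R_{\nabla d}(g,y)+CE\le CM .
$$

**Third estimate.** On $P(t)$ put $\rho:=|y|=-\varphi^*y$; recall that $\varphi^*=\pm1$ is locally constant there. Where $\rho>0$ we have $\varphi^*\lambda\le0$. Hence
$$
-\Delta\rho=\varphi^*(\lambda-\sigma-g)\le|g|-\sigma_0\qquad\text{a.e. on }\{\rho>0\}.
$$
Let $\rho_0\ge0$ be the harmonic function in $P(t)$ that equals $\rho$ on $F(t)$ and satisfies the Neumann condition on the wall. Put $\rho_1:=(\rho-\rho_0)^+$, so that $0\le\rho\le\rho_0+\rho_1$.

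The function $\rho_1$ vanishes on $F(t)$ and on $\{\rho=0\}$. Consequently,
$$
0\le\int_{P(t)}|\nabla\rho_1|^2=-\int_{P(t)}\rho_1\Delta\rho\le\int_{P(t)}(|g|-\sigma_0)\rho_1 .
$$
Let $X$ and $Y$ be the norms of $\rho_1$ in $L^1(P(t))$ and $L^6(P(t))$. Interpolation gives $\sigma_0X\le\|g\|X^{2/5}Y^{3/5}$, whence
$$
\|\rho_1\|_{L^{3/2}(P(t))}\le X^{3/5}Y^{2/5}\le\sigma_0^{-1}\|g\|\,Y .
$$
Extend $\rho_1$ by zero to $D(t)$. By (2.5) and Dirichlet's principle, $Y\le C\|\nabla\rho_1\|\le C\|\nabla y\|$. Thus $\|\rho_1\|_{L^{6/5}(P(t))}\le CM$.

We estimate $\rho_0$ by duality. For $k\in L^6(P(t))$, solve $-\Delta z=k$ in $P(t)$ with the boundary conditions of (E). Then $\|\nabla z\|_{L^\infty}\le C\|k\|_{L^6}$, and
$$
\int_{P(t)}\rho_0\,k=-\int_{F(t)}\rho\,\partial_\nu z .
$$
Hence $\|\rho_0\|_{L^{6/5}(P(t))}\le CB\le CM$, which completes the proof of (2.12). ∎

Monotonicity alone does not control the time derivative of a difference of solutions to a variational inequality. At a regular state, Lemma 2.3 supplies this control.

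**Theorem 2.4.** *Let $u^*$ have a regular state. For every $u\in L^2(Q)$, with $s:=\|u-u^*\|_{L^2(Q)}$,*
$$
\int_0^T\|\partial_ty\|_{*,\tau}^2+\|y\|_{L^\infty(0,T;V)}^2+\|g\|_{L^2(Q)}^2\le Cs^2,\qquad\|M\|_{L^2(0,T)}\le Cs^2 . \tag{2.14}
$$

*Proof.* We test (2.8) by $\partial_ty$ and use $\lambda\partial_t\varphi=0$. This gives
$$
\|\partial_ty\|_{*,\tau}^2+\frac12\frac d{dt}\|\nabla y\|^2-\int_{P(t)}\sigma\,\partial_ty=\int_{D(t)}\lambda\,\partial_t\varphi^*+\int_\Omega(v+\theta y)\,\partial_ty .
$$
By (R2), the first term on the right is at most $CB$. The transport theorem and (2.9) yield
$$
-\int_{P(t)}\sigma\,\partial_ty=\frac d{dt}\int_{P(t)}|\sigma||y|+\int_{P(t)}y\,\partial_t\sigma-\int_{F(t)}\sigma y\,\frac{\partial_td}{|\nabla d|}\ \ge\ \frac d{dt}\int_{P(t)}|\sigma||y|-C(E+B).
$$
From (2.11), (2.12) and Young's inequality we infer that
$$
C(E+B)+\theta\int_\Omega y\,\partial_ty\le\tfrac12\|\partial_ty\|_{*,\tau}^2+C\big(\|\nabla y\|^2+\|v\|^2\big).
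$$
We integrate over $(0,t)$ and write
$$
\int_0^t\!\!\int_\Omega v\,\partial_ty=\int_\Omega v(t)y(t)-\int_0^t\!\!\int_\Omega y\,\partial_tv .
$$
Since $y(0)=0$ and $\|v\|_{H^1(0,T;H)}\le Cs$, Gronwall's lemma bounds the first two terms in (2.14). The bound for $g$ follows from (2.11), and the bound for $M$ then follows from its definition. ∎

## 3 Differentiability of the control-to-state operator

Let $\mathcal V:=\{z\in L^2(0,T;V):z=0\text{ a.e. in }P\}$. Given $v\in L^2(Q)$, the *linearized system* asks for functions
$$
\xi\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap\mathcal V,\qquad\tau\partial_t\xi\in L^2(Q),\qquad\eta\in L^2(0,T;V),
$$
such that $\xi(0)=0$ and, with $\zeta:=\eta+v+\theta\xi-\tau\partial_t\xi$,
$$
\begin{aligned}
&\langle\partial_t\xi,z\rangle+\int_\Omega\nabla\eta\cdot\nabla z=0&&\text{for all }z\in V,\text{ a.e. in }(0,T),\\
&\iint_Q\nabla\xi\cdot\nabla z=\iint_Q\zeta z&&\text{for all }z\in\mathcal V .
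\end{aligned}\tag{3.1}
$$
The mass balance thus holds in all of $\Omega$, while the second equation holds only in $D$. By (E), every solution satisfies $\xi(t)\in H^2(D(t))$ for a.e. $t$. Choosing $a=\nabla d$ in (2.7), we obtain
$$
\int_{F(t)}|\partial_\nu\xi|^2\le C(\|\zeta\|+\|\xi\|_V)\|\xi\|_V . \tag{3.2}
$$

**Lemma 3.1.** *The system (3.1) has at most one solution. If $v\in L^2(0,T;V)$, then a solution exists, and*
$$
\int_0^T\|\partial_t\xi\|_{*,\tau}^2+\|\xi\|_{L^\infty(0,T;V)}^2+\|\eta\|_{L^2(0,T;V)}^2\le C\|v\|_{L^2(0,T;V)}^2 . \tag{3.3}
$$
*The same is true if $d(x,t)$ is replaced by $d(x,T-t)$.*

*Proof.* Let $v=0$. Testing by $\mathcal N\xi$ and by $\xi1_{(0,t)}$ gives
$$
\tfrac12\|\xi(t)\|_{*,\tau}^2+\int_0^t\|\nabla\xi\|^2=\theta\int_0^t\|\xi\|^2 .
$$
Hence $\xi=0$ by Gronwall's lemma. Then $\eta$ depends only on $t$ and vanishes in $D$, so that $\eta=0$.

For existence, we may assume by linearity and density that $v\in C_c^\infty(0,T;V)$. Put $\pi:=j\,d^-$ for $j\in\mathbb N$. We drop the condition $\xi\in\mathcal V$ and replace the second equation by
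$$
-\Delta\xi+\pi\xi=\zeta\ \text{ in }Q,\qquad\partial_{\mathbf n}\xi=0\ \text{ on }\Sigma .
$$
This is a linear Cahn–Hilliard system with a Lipschitz coefficient. The Galerkin method gives a solution with $\xi\in H^1(0,T;V)\cap L^2(0,T;W)$.

Since $\pi\psi=0$, testing by $\psi$ as in Lemma 2.3 shows that
$$
\|\zeta\|\le C(\|\partial_t\xi\|_{*,\tau}+\|\xi\|_V+\|v\|).
$$
Testing by $\xi$ gives $\int_\Omega\pi\xi^2\le\|\zeta\|\|\xi\|$. Moreover, by (2.6),
$$
R_{\nabla d}(\zeta,\xi)=\int_\Omega\pi\xi\,\nabla d\cdot\nabla\xi=\frac12\int_{P(t)}\big(j|\nabla d|^2-\pi\Delta d\big)\xi^2 .
$$
As $|\nabla d|^2+d^-\ge c$ on $P$, it follows that
$$
j\int_{P(t)}\xi^2\le C(\|\zeta\|+\|\xi\|_V)\|\xi\|_V . \tag{3.4}
$$
Finally, testing by $\partial_t\xi$ yields
$$
\|\partial_t\xi\|_{*,\tau}^2+\frac12\frac d{dt}\int_\Omega\big(|\nabla\xi|^2+\pi\xi^2\big)=\frac12\int_\Omega\xi^2\,\partial_t\pi+\int_\Omega(v+\theta\xi)\,\partial_t\xi .
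$$
Since $|\partial_t\pi|\le Cj1_P$, the first term on the right is controlled by (3.4). The second is at most $\|\nabla(v+\theta\xi)\|\,\|\partial_t\xi\|_*$. Young's inequality and Gronwall's lemma give (3.3), uniformly in $j$.

By (3.4), any weak limit as $j\to\infty$ vanishes on $P$. It solves (3.1) because $\pi z=0$ for $z\in\mathcal V$. All properties of $d$ and $\psi$ used here are invariant under time reversal. ∎

The following elementary fact will be used twice.

**Lemma 3.2.** *Let $\Psi$ and $\Psi_0$ map $L^2(Q)$ into a Banach space, and let $m>0$. Suppose that $s_j^{-m}\Psi(s_jh_j)\to\Psi_0(h)$ whenever $s_j\searrow0$ and $h_j\rightharpoonup h$. Then $h_j\rightharpoonup h$ implies $\Psi_0(h_j)\to\Psi_0(h)$, and $\Psi(h)=\Psi_0(h)+o(\|h\|_{L^2(Q)}^m)$.*

*Proof.* Let $h_j\rightharpoonup h$. Applying the hypothesis to constant sequences, we find $s_j\searrow0$ such that $s_j^{-m}\Psi(s_jh_j)-\Psi_0(h_j)\to0$. This proves the first claim. Consequently, the same difference tends to zero for every $s_j\searrow0$ and every weakly convergent sequence $(h_j)$. Since $\Psi_0$ is positively homogeneous of degree $m$, the second claim follows from the weak compactness of the unit ball. ∎

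For $h\in L^2(Q)$, let $v^h$ be the solution of $\gamma\partial_tv^h+v^h=h$ with $v^h(0)=0$.

**Theorem 3.3.** *Let $u^*$ have a regular state. For every $h\in L^2(Q)$, the system (3.1) with $v=v^h$ has a unique solution, for which we write $\xi^h,\eta^h,\zeta^h$. It satisfies*
$$
\|\xi^h\|_{L^\infty(0,T;V)}^2+\Big\|\int_{F(\cdot)}|\partial_\nu\xi^h|^2\Big\|_{L^2(0,T)}\le C\|h\|_{L^2(Q)}^2 . \tag{3.5}
$$
*Let $s_j\searrow0$ and $h_j\rightharpoonup h$ in $L^2(Q)$, and let $y_j,g_j,E_j$ belong to the controls $u^*+s_jh_j$. Then*
$$
s_j^{-1}y_j\to\xi^h\ \text{ in }C^0([0,T];H)\cap L^2(0,T;V),\qquad s_j^{-1}g_j\rightharpoonup\zeta^h\ \text{ in }L^2(Q), \tag{3.6}
$$
$$
s_j^{-2}E_j\rightharpoonup0\ \text{ in }L^2(0,T),\qquad s_j^{-2}y_j1_P\rightharpoonup0\ \text{ in }L^2(0,T;L^{6/5}(\Omega)). \tag{3.7}
$$
*In particular, $\mathcal S:L^2(Q)\to C^0([0,T];H)\cap L^2(0,T;V)$ is Fréchet differentiable at $u^*$, with $\mathcal S'(u^*)h=\xi^h$.*

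*Proof.* By Theorem 2.4, a subsequence of $s_j^{-1}(y_j,\mu_j-\mu^*,g_j)$ converges weakly, or weakly star, to some $(\xi,\eta,\zeta)$ in the spaces occurring in (2.14) and (3.1). Here $\zeta=\eta+v^h+\theta\xi-\tau\partial_t\xi$. By [23, Cor. 4], the first component converges strongly in $C^0([0,T];H)$. The initial condition and the mass balance pass to the limit.

By (2.9), (2.12) and (2.14), we have $\iint_P|y_j|=O(s_j^2)$. Thus $\xi\in\mathcal V$. If $z\in\mathcal V$ satisfies $|z|\le m\,d^+$ for some $m$, then
$$
\Big|\iint_Q(\lambda_j-\lambda^*)z\Big|\le m\int_0^TB_j=O(s_j^2).
$$
Dividing (2.8) by $s_j$, we obtain the second equation in (3.1) for such $z$. These functions are dense in $\mathcal V$: truncate $z\in\mathcal V$ at $\pm m\,d^+$ and use Hardy's inequality $z/d\in L^2(D)$.

Hence the limit solves (3.1), and the whole sequence converges by uniqueness. Taking $h_j=h$, we deduce (3.5) from (2.14) and (3.2).

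By (2.13) and (3.1),
$$
s_j^{-2}\Big(\iint_Q|\nabla y_j|^2+\int_0^TE_j\Big)=s_j^{-2}\iint_Qg_jy_j\ \longrightarrow\ \iint_Q\zeta^h\xi^h=\iint_Q|\nabla\xi^h|^2 .
$$
Since $E_j\ge0$, weak lower semicontinuity shows that the gradients converge strongly and that $s_j^{-2}E_j\to0$ in $L^1(0,T)$. By (2.9), also $s_j^{-2}y_j1_P\to0$ in $L^1(Q)$. Both sequences are bounded in the reflexive spaces named in (3.7), by (2.12) and (2.14). This proves (3.7). The last assertion follows from Lemma 3.2 with $m=1$. ∎

## 4 The optimal control problem

Testing the difference of two arbitrary state equations by $\varphi_1-\varphi_2$ and using monotonicity, one finds
$$
\|\varphi_1-\varphi_2\|_{L^2(0,T;V)}\le C\|w_1-w_2\|_{L^2(0,T;V^*)}. \tag{4.1}
$$
Since $H^1(0,T;H)$ embeds compactly in $L^2(0,T;V^*)$, the functional $\mathcal J$ is weakly sequentially lower semicontinuous on $L^2(Q)$. Hence (CP) has a solution.

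### 4.1 The adjoint system

Put $e:=b_1(\varphi^*-\varphi_Q)\in\mathcal Y$. The adjoint system reads
$$
\begin{aligned}
&-\partial_t(p+\tau q)-\Delta q-\theta q=e\ \text{ in }D,\qquad q=0\ \text{ in }P,\\
&-\Delta p=q,\qquad-\gamma\partial_tr+r=q\ \text{ in }Q,\\
&\partial_{\mathbf n}p=\partial_{\mathbf n}q=0\ \text{ on }\Sigma,\qquad p(T)=r(T)=0 .
\end{aligned}\tag{4.2}
$$

**Theorem 4.1.** *Let $u^*$ have a regular state. Then (4.2) has a unique weak solution $(p^*,q^*,r^*)$ with $p^*\in H^1(0,T;V)$, $q^*\in L^\infty(0,T;V)\cap\mathcal V$ and $\tau q^*,r^*\in H^1(0,T;H)$. Moreover,*
$$
\int_0^T\Big(\|\partial_tp^*\|_V^2+\|q^*\|_{W^{2,4}(D(t))}^2\Big)\le C\|e\|_{\mathcal Y}^2 . \tag{4.3}
$$

*Proof.* After time reversal, the system for $(q,\partial_tp)$ is exactly (3.1) for $(\xi,\eta)$, with $v=e$. Lemma 3.1 therefore gives existence, uniqueness, and the bound for $\partial_tp^*$. The function $r^*$ is obtained by integration.

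If $\tau=0$, then $-\Delta q^*=\partial_tp^*+\theta q^*+e$ in $D(t)$. The right-hand side is bounded in $L^2(0,T;L^4(\Omega))$, so (E) gives (4.3).

Let $\tau>0$. We have $-\Delta\partial_tp^*=\partial_tq^*$, and $\partial_tq^*=0$ a.e. in $P$. We test by $\tau\partial_tp^*$ and insert the first equation in (4.2). For a.e. $t$, this gives
$$
\tau\|\nabla\partial_tp^*\|^2+\int_{D(t)}|\partial_tp^*|^2=\int_\Omega\nabla q^*\cdot\nabla\partial_tp^*+\int_{F(t)}\partial_\nu q^*\,\partial_tp^*-\int_{D(t)}(\theta q^*+e)\,\partial_tp^* .
$$
By (2.5), the left-hand side dominates $c\|\partial_tp^*\|_V^2$. Hence
$$
\|\partial_tp^*\|_V\le C\big(\|q^*\|_V+\|e\|+\|\partial_\nu q^*\|_{L^2(F(t))}\big).
$$
By (3.2) and (3.3), the right-hand side is bounded in $L^4(0,T)$ by $C\|e\|_{\mathcal Y}$. Thus $\partial_tp^*+\theta q^*+e$ obeys the same bound in $L^4(Q)$, and (P) gives (4.3). ∎

Since $W^{2,4}(D(t))$ embeds in $C^{1,1/4}(\overline{D(t)})$ uniformly in $t$, the estimates (4.3) and (3.5) show that (1.6) defines a continuous quadratic form $\mathcal Q$ on $L^2(Q)$.

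### 4.2 Second-order expansion of the reduced cost

**Theorem 4.2.** *Assume (A1)–(A3), and let $u^*$ have a regular state. Then the expansion (1.5) holds as $h\to0$ in $L^2(Q)$. The form*
$$
\mathcal K(h):=\mathcal Q(h)-b_3\|h\|_{L^2(Q)}^2
$$
*is weakly sequentially continuous. Moreover, there is a constant $K$, depending only on $\Omega,T,\tau,\theta,\gamma,\varphi^*,d,\sigma$, such that for all $h\in L^2(Q)$*
$$
J(u^*+h)\ge J(u^*)+\iint_Q(r^*+b_3u^*)h+\Big(\frac{b_3}2-K\|e\|_{\mathcal Y}\Big)\|h\|_{L^2(Q)}^2 . \tag{4.4}
$$

*Proof.* We abbreviate $\iint_F:=\int_0^T\int_{F(t)}$.

**Step 1: an exact formula for the remainder.** Let $u=u^*+h$, and test (2.8) by $q^*$. We have $\lambda^*q^*=0$ and $\iint_Qvq^*=\iint_Qr^*h$. Also $\int_\Omega(\mu-\mu^*)q^*=-\int_\Omega p^*\partial_ty$. Therefore
$$
\iint_Q\Big((p^*+\tau q^*)\,\partial_ty+\nabla q^*\cdot\nabla y-\theta q^*y+\lambda q^*\Big)=\iint_Qr^*h .
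$$
We integrate by parts in time over $Q$, and in space over $D(t)$. Using (4.2), we obtain $\iint_Qey=\iint_Qr^*h+\mathcal R(h)$, where
$$
\mathcal R(h):=-\iint_D\lambda q^*+\iint_F\partial_\nu q^*\,y+\iint_P(e+\partial_tp^*)\,y . \tag{4.5}
$$
Consequently,
$$
J(u^*+h)-J(u^*)=\iint_Q(r^*+b_3u^*)h+\frac{b_3}2\iint_Q|h|^2+\frac{b_1}2\iint_Q|y|^2+\mathcal R(h). \tag{4.6}
$$
By (2.3), (2.12), (2.14) and (4.3),
$$
|\mathcal R(h)|\le C\int_0^T\Big(\|q^*\|_{C^1(\overline{D(t)})}+\|e+\partial_tp^*\|_{L^6(\Omega)}\Big)M\le K\|e\|_{\mathcal Y}\|h\|_{L^2(Q)}^2 .
$$
This proves (4.4).

**Step 2: removing the slope of the adjoint state.** Fix $\varepsilon>0$. Extend $\nabla q^*$ from $D$ by reflection in the flattening charts. By (4.3), this shows that $\partial_\nu q^*/(\sigma|\nabla d|)$ is the restriction to $F$ of an element of $L^2(0,T;C^0(\overline\Omega))$. Smooth functions are dense in that space. Hence there is some $k\in C^\infty(\overline Q)$ such that the tangential field $a:=k\nabla d$ satisfies
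$$
\|m_0\|_{L^2(0,T)}\le\varepsilon,\qquad\text{where }m_0(t):=\sup_{F(t)}|\partial_\nu q^*-\sigma\,a\cdot\nu| .
$$
In $D$ put
$$
\widetilde q:=q^*+a\cdot\nabla\varphi^* .
$$
By (2.2), this function vanishes on $F$, and $\partial_\nu\widetilde q=\partial_\nu q^*-\sigma\,a\cdot\nu$ there. Let $m_\delta(t)$ be the supremum of $|\nabla\widetilde q|$ over $\{0\le d(\cdot,t)\le\delta\}$. Then $m_\delta\to m_0$ in $L^2(0,T)$ as $\delta\searrow0$, by dominated convergence. Fix $\delta\le\delta_0$ with $\|m_\delta\|_{L^2(0,T)}\le2\varepsilon$.

Adding the time integral of (2.10) to (4.5), we arrive at the identity
$$
\mathcal R(h)+\int_0^TR_a(g,y)=-\iint_D\lambda\widetilde q+\iint_F\partial_\nu\widetilde q\;y+\iint_P\big(e+\partial_tp^*+\operatorname{div}(\sigma a)\big)y . \tag{4.7}
$$
We use (2.3) where $d\le\delta$, and (2.9) where $d>\delta$. This yields
$$
\Big|\iint_D\lambda\widetilde q\Big|+\Big|\iint_F\partial_\nu\widetilde q\;y\Big|\le C\int_0^Tm_\delta B+C_\delta\int_0^T\|\widetilde q\|_{L^\infty(D(t))}\,E, \tag{4.8}
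$$
where $C$ does not depend on $\varepsilon$, $a$ or $\delta$.

**Step 3: passage to the limit.** Let $s_j\searrow0$ and $h_j\rightharpoonup h$, with $\|h_j\|_{L^2(Q)}\le N$. We write (4.7) for the increment $s_jh_j$ and divide by $s_j^2$.

The last term in (4.7) then tends to zero by (3.7), because its coefficient lies in $L^2(0,T;L^6(\Omega))$. The last term in (4.8) also tends to zero by (3.7). By (2.12) and (2.14), the first term on the right of (4.8) contributes at most $CN^2\varepsilon$.

Each product in $R_a$ contains a strongly convergent gradient. Hence (3.6) and (2.7) give
$$
s_j^{-2}\int_0^TR_a(g_j,y_j)\ \longrightarrow\ \int_0^TR_a(\zeta^h,\xi^h)=\frac12\iint_F(a\cdot\nu)\,|\partial_\nu\xi^h|^2 .
$$
By (3.5) and the bound for $m_0$, replacing $a\cdot\nu$ by $\partial_\nu q^*/\sigma$ changes this limit by at most $CN^2\varepsilon$. Since $\varepsilon$ was arbitrary,
$$
s_j^{-2}\,\mathcal R(s_jh_j)\ \longrightarrow\ -\frac12\iint_F\frac{\partial_\nu q^*}\sigma\,|\partial_\nu\xi^h|^2 .
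$$
Together with (3.6), this shows that Lemma 3.2 applies with $m=2$,
$$
\Psi(h)=\frac{b_1}2\iint_Q|\mathcal S(u^*+h)-\varphi^*|^2+\mathcal R(h),\qquad\Psi_0=\tfrac12\mathcal K .
$$
In view of (4.6), the theorem is proved. ∎

### 4.3 First-order conditions and sparsity

Let $u^*\in\mathcal U_{\rm ad}$ have a regular state. We call $u^*$ *stationary* if
$$
\Lambda(u):=\iint_Q(r^*+b_3u^*)(u-u^*)+\kappa\big(G(u)-G(u^*)\big)\ge0\qquad\text{for all }u\in\mathcal U_{\rm ad}. \tag{4.9}
$$
Equivalently, at almost every point the value $u^*$ minimizes $z\mapsto(r^*+b_3u^*)z+\kappa|z|$ over $[\underline u,\overline u]$. This means that
$$
u^*=\max\Big\{\underline u,\ \min\big\{\overline u,\ -b_3^{-1}\operatorname{sgn}(r^*)\,(|r^*|-\kappa)^+\big\}\Big\}. \tag{4.10}
$$

**Corollary 4.3.** *Let $u^*\in\mathcal U_{\rm ad}$ have a regular state. If $u^*$ is locally optimal in the sense of $L^\infty(Q)$, then it is stationary. If $u^*$ is stationary and $2K\|e\|_{\mathcal Y}<b_3$, then it is the unique global solution of (CP).*

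*Proof.* For the first claim, apply (1.5) along $u^*+s(u-u^*)$ and use the convexity of $G$. The second follows from (4.4) and (4.9). ∎

If $\underline u<0<\overline u$, then (4.10) shows that a stationary control vanishes exactly where $|r^*|\le\kappa$, up to a null set. In particular, it vanishes at a.e. $(x,t)$ such that $x$ remains in a pure phase during $[t,T]$.

### 4.4 No-gap second-order conditions

Let $u^*$ be stationary, and put
$$
L(h):=\iint_Q(r^*+b_3u^*)h+\kappa\iint_{\{u^*\ne0\}}\operatorname{sgn}(u^*)\,h+\kappa\iint_{\{u^*=0\}}|h| .
$$
A direction $h\in L^2(Q)$ is *feasible* if $h\ge0$ a.e. on $\{u^*=\underline u\}$ and $h\le0$ a.e. on $\{u^*=\overline u\}$. For feasible $h$, the total integrand of $L(h)$ is nonnegative a.e., by stationarity. The *critical cone* is
$$
C_{u^*}:=\{h\in L^2(Q):\ h\text{ is feasible and }L(h)=0\}.
$$

**Theorem 4.4.** *Assume (A1)–(A3), and let $u^*\in\mathcal U_{\rm ad}$ be a stationary control with a regular state.*

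*(i) If $u^*$ is locally optimal in the sense of $L^\infty(Q)$, then $\mathcal Q(h)\ge0$ for all $h\in C_{u^*}$.*

*(ii) The condition*
$$
\mathcal Q(h)>0\qquad\text{for all }h\in C_{u^*}\setminus\{0\} \tag{4.11}
$$
*holds if and only if there are $\beta,\varepsilon>0$ such that*
$$
\mathcal J(u)\ge\mathcal J(u^*)+\beta\|u-u^*\|_{L^2(Q)}^2\qquad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-u^*\|_{L^2(Q)}\le\varepsilon . \tag{4.12}
$$

*Proof.* With Theorem 4.2 available, we can argue as in [4, 5].

**Necessity.** Suppose that the inequality in (4.12) holds with some $\beta\ge0$ for all admissible $u$ in an $L^\infty$-neighborhood of $u^*$. Let $h\in C_{u^*}$ and $m\in\mathbb N$. Put $h_m:=0$ where one of the numbers $u^*-\underline u$, $\overline u-u^*$, $|u^*|$ lies in $(0,1/m)$. Elsewhere, let $h_m$ be the truncation of $h$ at $\pm m$. Then $h_m\to h$ in $L^2(Q)$.

The integrand of $L(h)$ vanishes a.e. and is positively homogeneous in $h$, so $L(h_m)=0$. For $0<s\le m^{-2}$, the control $u^*+sh_m$ is admissible, and $\Lambda(u^*+sh_m)=sL(h_m)=0$. Hence (1.5) gives $\mathcal Q(h_m)\ge2\beta\|h_m\|_{L^2(Q)}^2$. Letting $m\to\infty$, we obtain both (i) and the implication from (4.12) to (4.11).

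**Sufficiency.** Assume (4.11), and suppose that (4.12) fails. Then there are $u_j=u^*+s_jh_j\in\mathcal U_{\rm ad}$ with $s_j\searrow0$, $\|h_j\|_{L^2(Q)}=1$, $h_j\rightharpoonup h$, and $\mathcal J(u_j)<\mathcal J(u^*)+s_j^2/j$. By (1.5),
$$
\Lambda(u_j)+\tfrac12s_j^2\big(b_3+\mathcal K(h_j)\big)\le o(s_j^2). \tag{4.13}
$$
The convexity of $G$ gives $s_jL(h_j)\le\Lambda(u_j)$, so that $L(h_j)\le O(s_j)$. The functional $L$ is convex and continuous, and $h$ is feasible. Thus $L(h)=0$, that is, $h\in C_{u^*}$.

Since $\Lambda(u_j)\ge0$ and $\mathcal K$ is weakly sequentially continuous, (4.13) also gives $b_3+\mathcal K(h)\le0$. Therefore $h\ne0$ and $\mathcal Q(h)\le b_3+\mathcal K(h)\le0$, which contradicts (4.11). ∎

### 4.5 The deep quench limit

For $0<\alpha\le1/2$, replace $\lambda$ in (1.2) by $\alpha\Phi'(\varphi)$. For every $\tau\ge0$, this logarithmic system has a unique weak solution with
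$$
\varphi_\alpha\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad \mu_\alpha\in L^2(0,T;V),\qquad\tau\partial_t\varphi_\alpha,\ \Phi'(\varphi_\alpha)\in L^2(Q).
$$
This is standard, see [15, 18]; in the energy estimate, the term containing $w$ is integrated by parts in time. Let $\mathcal J_\alpha$ be the corresponding reduced cost.

Deep quench approximations of a given optimal control usually employ an adapted cost that contains this control, as in [10]. Under (4.11), no adaptation is needed and one obtains a rate.

**Corollary 4.5.** *Let $u^*$ be a stationary control with a regular state, and assume (4.11). For all small $\alpha>0$, the functional $\mathcal J_\alpha$ has an $L^2$-local minimizer $u_\alpha$ in $\mathcal U_{\rm ad}$ with*
$$
\|u_\alpha-u^*\|_{L^2(Q)}\le C\,(\alpha|\ln\alpha|)^{1/2},
$$
*where $C$ may depend on all data and on $u^*$, but not on $\alpha$.*

*Proof.* Fix $u$, and put $z:=\varphi_\alpha-\varphi$. We have $-\lambda z\ge0$. From $|\Phi'(r)|\le\ln\big(2/(1-|r|)\big)$ and convexity we also get
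$$
\Phi'(\varphi_\alpha)z\ge\Phi(\varphi_\alpha)-\Phi(\varphi)\ge-C(|z|+\alpha)|\ln\alpha| .
$$
Testing the difference of the two systems by $z$, we find
$$
\frac12\frac d{dt}\|z\|_{*,\tau}^2+\|\nabla z\|^2\le(\theta+1)\|z\|^2+C(\alpha\ln\alpha)^2 .
$$
Hence $\|z\|_{L^2(Q)}\le C\alpha|\ln\alpha|$ by Gronwall's lemma. Thus $|\mathcal J_\alpha(u)-\mathcal J(u)|\le C\alpha|\ln\alpha|$, uniformly in $u$.

The estimate (4.1) also holds for the logarithmic system. Therefore $\mathcal J_\alpha$ has a minimizer $u_\alpha$ on the set occurring in (4.12). Since $\mathcal J_\alpha(u_\alpha)\le\mathcal J_\alpha(u^*)$, we obtain
$$
\beta\|u_\alpha-u^*\|_{L^2(Q)}^2\le\mathcal J(u_\alpha)-\mathcal J(u^*)\le2C\alpha|\ln\alpha| .
$$
For small $\alpha$ the ball constraint is inactive, so $u_\alpha$ is a local minimizer. ∎

### 4.6 Two examples

In both examples $\tau\ge0$ is arbitrary, and $\gamma$, $b_1>0$ and $\underline u<0<\overline u$ are constants. The first shows that every smooth nondegenerate mass-conserving motion of the phases is an optimal state for suitable data.

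**Example 4.6.** Let $\varphi^*:\overline Q\to[-1,1]$ be continuous, with constant mean value in $(-1,1)$ and with $\partial_{\mathbf n}\varphi^*=0$. Suppose that it satisfies (R1), is smooth on $\overline D$, and has $\nabla\varphi^*=0$ and $\partial_\nu^2\varphi^*\ne0$ on $F$.

Extend $\sigma:=\tau\partial_t\varphi^*-\Delta\varphi^*$ from $\overline D$ to a Lipschitz function with $\sigma\varphi^*>0$ on $P$. Put
$$
\lambda^*:=\sigma1_P,\qquad\mu^*:=-\mathcal N\partial_t\varphi^*,\qquad w^*:=\sigma-\mu^*-\theta\varphi^* .
$$
Then $w^*$ is Lipschitz continuous, (R2) and (R3) hold, and the initial values satisfy (A2).

Next choose any $q^*\ne0$ that is smooth on $\overline D$, has zero spatial mean, and vanishes on $P$ and near $t=T$. Put $p^*:=\mathcal Nq^*$. Then (4.2) defines $r^*$, and it defines $e$ in $D$. Extend $e$ to an element of $\mathcal Y$ and put $\varphi_Q:=\varphi^*-e/b_1$.

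Finally, take $b_3>2K\|e\|_{\mathcal Y}$ and $0<\kappa<\max|r^*|$. Define $u^*$ by (4.10), and put $u_{\rm e}:=\gamma\partial_tw^*+w^*-u^*$. By Corollary 4.3, the nonzero sparse control $u^*$ is the unique solution of (CP), and its state is the prescribed regular one.

The second example shows that the surface integral cannot be omitted. Without it, $\mathcal Q$ would always be positive definite.

**Example 4.7.** Let $\theta,\kappa>0$ and $u_{\rm e}=w_0=0$. Put $j_0(s):=\sin s/s$, and let $s_1$ be its first positive critical point, so that $-1<j_0(s_1)<0$. Suppose that $\Omega$ contains the closure of the ball $U$ of radius $s_1/\sqrt\theta$ about the origin. Define
$$
\varphi_0(x):=-1+j_0(\sqrt\theta\,|x|)-j_0(s_1)\ \text{ in }U,\qquad\varphi_0:=-1\ \text{ in }\Omega\setminus U .
$$
For $u^*=0$ this is a regular equilibrium, with $\mu^*=\theta(1+j_0(s_1))$ and $\sigma=\theta j_0(s_1)<0$ on $P$.

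By (3.5), the formula
$$
[h]^2:=\int_0^{T/2}\!\!\int_{\partial U}|\partial_\nu\xi^h|^2
$$
defines a continuous seminorm on $L^2(U\times(0,T/2))$. It is not identically zero. To see this, take $\omega_0\in C^\infty(\overline U)$ with zero mean, and with $\omega_0=0$ and $\partial_\nu\omega_0=1$ on $\partial U$, and extend it by zero. Then $\xi=t^2\omega_0$ and $\eta=-2t\mathcal N\omega_0$ solve (3.1) for some $v$ that is supported in $\overline U$, is polynomial in $t$, and vanishes at $t=0$. Thus $\xi=\xi^h$ on $(0,T/2)$ for $h=(\gamma\partial_tv+v)1_{(0,T/2)}$.

By density and linearity, there are a closed ball $U'\subset U$ with $|U'|<|U|/4$ and a function $h_1\ge0$, supported in $U'\times[0,T/2]$, such that $[h_1]>0$.

Given $m\in\mathbb R$, choose $\omega\in C^\infty(\overline U)$ with zero mean such that
$$
|\omega|\le\kappa\ \text{ in }U,\qquad\omega=-\kappa\ \text{ on }U',\qquad\omega=0\ \text{ and }\ \partial_\nu\omega=m\ \text{ on }\partial U,
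$$
and extend it by zero. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,T/2]$ and $\chi=0$ near $T$. Put $r^*:=\chi\omega$ and $q^*:=(\chi-\gamma\chi')\omega$, and define $\varphi_Q$ as in Example 4.6.

Since $|r^*|\le\kappa$, the control $u^*=0$ is stationary. Moreover, $h_1\in C_{u^*}$, and
$$
\mathcal Q(h)=b_1\iint_Q|\xi^h|^2+b_3\iint_Q|h|^2+\frac m{\theta|j_0(s_1)|}\int_0^T(\chi-\gamma\chi')\int_{\partial U}|\partial_\nu\xi^h|^2 .
$$
Here $\chi-\gamma\chi'\ge0$, and $\xi^h$ does not depend on $m$. For $m\ge0$, Theorem 4.4 gives quadratic growth at $u^*$. For sufficiently negative $m$ we have $\mathcal Q(h_1)<0$, and $u^*$ is not locally optimal, even in the sense of $L^\infty(Q)$.
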